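# Unstable Time Steps Are Dense for Asynchronous Variational Integrators

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous variational integrators (AVIs) let every potential of a mechanical system use its own time step. Fong, Darve and Lew conjectured in 2008 that, already for a particle attached to two springs, the unstable time steps form a dense set. We prove this conjecture, in any dimension and for any number of potentials. As soon as two potentials of a linear system interact, every open set of time steps contains rational steps for which solutions grow exponentially, and contains a set of exponentially unstable steps of positive measure. Our analysis describes asynchronicity by stochastic aggregation weights proportional to the update times, similar to those of asynchronous federated learning, and applies Kotani theory. We also measure the strength of the instabilities. For small steps the growth rate is at most quadratic in the largest step, whatever the step ratios. For the two-spring oscillator we compute its leading term along explicit resonance curves, which shows that this order is attained.

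## 1 Introduction

An asynchronous variational integrator (AVI) is an explicit symplectic scheme in which each term of the potential energy is evaluated with its own time step (Lew et al., 2003). AVIs generalize multiple time stepping methods such as r-RESPA (Tuckerman et al., 1992), where the steps must be integer multiples of one another. They converge on bounded time intervals (Lew et al., 2004; Focardi and Mariano, 2008), and are used in elastodynamics, contact mechanics (Vouga et al., 2011) and peridynamics (Prateek et al., 2026).

The main difference with the synchronous Verlet scheme concerns long-time stability. On a linear problem, Verlet is stable for every step below a threshold. With several steps, resonances appear, for example when the large step is close to a multiple of the half-period of the fast motion (Biesiadecki and Skeel, 1993). Skeel (1993) also showed that no threshold guarantees the stability of Verlet when the step may vary in time.

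The closest work to ours is Fong et al. (2008). They study a particle attached to two springs, integrated with two constant steps in rational ratio, and give sufficient conditions for stability. Their experiments show many further instabilities, most of them very weak. They conjecture that the unstable steps form a dense set once all rational ratios are allowed. To our knowledge, this conjecture has remained open. Its difficulty is that a small open set of steps typically contains only ratios with large denominators. The matrix deciding stability is then a very long product, whose spectral radius barely exceeds one.

A similar structure appears in federated learning, whose terminology we borrow. Fraboni et al. (2022) describe asynchronous clients by stochastic aggregation weights, determined by the time each client still needs before its next update. They show that weights proportional to the update times give every client its due importance over a window, the cycle after which the schedule repeats. An AVI uses exactly these weights. By randomizing the remaining times, we turn the weights into a stationary process that is fair in expectation, and we replace averages over long windows by expectations.

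This makes available the theory of Kotani (1984) and Kotani and Simon (1988). If solutions do not grow on an interval of step scalings, then a function of the past updates continues analytically into a function of the future updates. We show that this is impossible: a tie between two future updates creates a corner in the second function and none in the first. Reaching a contradiction from such a continuation is an idea used by Avila and Jitomirskaya (2009) for the almost Mathieu operator. Damanik and Killip (2005) obtain growth from a discontinuity in the dependence on the phase. Their argument does not apply here, because simultaneous updates commute and the dependence is continuous.

Section 2 sets up the integrator in terms of aggregation weights. Section 3 states the instability theorem, deduces the conjecture, and gives stability guarantees. Section 4 treats the two-spring oscillator and elastic structures. The longer proofs are in the appendix.

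## 2 Background

We present the mechanical problem in Section 2.1, the weights in Section 2.2, and the integrator in Section 2.3. In Section 2.4, we express a scaling of the steps as a spectral parameter.

### 2.1 Linear Mechanical Problem

We consider $M\ge2$ potentials $\frac12x^\top K_ix$ on $\mathbb R^d$, with $K_i$ real symmetric, and the equation

$$\ddot x=-Kx,\qquad K=\sum_{i=1}^MK_i. \tag{1}$$

A positive definite mass matrix is reduced to the identity by a linear change of variables. We write $\Omega=\|K\|^{1/2}$ for the highest frequency. Matrix norms are operator norms.

### 2.2 Asynchronicity in the Force Updates

Potential $i$ has a step $h_i>0$ and a phase $\phi_i\in\mathbb R/\mathbb Z$. It is updated at the times $\mathcal T_i=h_i(\phi_i+\mathbb Z)$. We set $h=(h_1,\dots,h_M)$ and $\bar h=\max_ih_i$. Each update of potential $i$ receives the weight $h_i$, which defines the measure $\omega_i=h_i\sum_{t\in\mathcal T_i}\delta_t$.

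Let $T_i(t)\in(0,h_i]$ be the time remaining until the next update of potential $i$. It decreases at unit speed and jumps by $h_i$ at each update. Hence

$$\omega_i=dt+dT_i,\qquad \sum_iK_i\omega_i=K\,dt+d\Sigma, \tag{2}$$

where $\sigma_i=T_i-h_i/2$ and $\Sigma=\sum_i\sigma_iK_i$. The cumulative weight of each potential thus follows the physical time up to a bounded error.

Moving the time origin to $t$ replaces $\phi$ by $S^t\phi=(\phi_i-t/h_i)_i$. We write $\mathbb E$ for the expectation over a uniform phase, whose law is invariant under $S^t$. A phase is *regular* if no update occurs at time 0.

The steps are *commensurate* if they have a least common multiple $\nu$, which we call the *window*. Every potential then has total weight $\nu$ over a window. The steps are *independent* if $1/h_1,\dots,1/h_M$ are linearly independent over $\mathbb Q$. Almost every $h$ is independent.

### 2.3 Integration Scheme

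For $z\in\mathbb C$, we consider the scheme

$$\dot x=zp,\qquad p(t)=p(t^-)-\sum_{i:\,t\in\mathcal T_i}h_iK_i\,x(t), \tag{3}$$

where $x$ is continuous and $p$ is constant between updates. Let $\Phi_t(z;h,\phi)$ be the matrix mapping $(x,p)(0)$ to $(x,p)(t)$.

The AVI for problem (1) is scheme (3) with $z=1$ and $\phi=0$. Its usual initial half-update is an invertible change of the initial data and does not affect stability. Its growth rate is

$$\lambda(h)=\limsup_{t\to\infty}\frac1t\log\|\Phi_t(1;h,0)\|.$$

We call $h$ *unstable* if $\lambda(h)>0$. For commensurate steps, this means that $\Phi_\nu(1;h,0)$ has an eigenvalue outside the unit circle.

The matrix $\Phi_t$ is polynomial in $z$ and satisfies $\Phi_t^\top J\Phi_t=J$, with $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. Therefore $\|\Phi_t^{-1}\|=\|\Phi_t\|$. Bounding each factor gives, for $t\ge0$,

$$0\le\log\|\Phi_t\|\le|z|t+\sum_i(t+h_i)\|K_i\|. \tag{4}$$

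### 2.4 Expressing a Scaling of the Steps as a Spectral Parameter

Let $s>0$. If $(x,p)$ solves (3) with $z=s^2$ and steps $h$, then $(x(t/s),s\,p(t/s))$ solves it with $z=1$ and steps $sh$. Thus, for $z>0$,

$$\limsup_{t\to\infty}\frac1t\log\|\Phi_t(z;h,0)\|=\sqrt z\,\lambda(\sqrt z\,h). \tag{5}$$

## 3 Instability of Scheme (3)

After the assumptions (Section 3.1), we state the main theorem (Section 3.2) and deduce the density of unstable steps (Section 3.3). Section 3.4 limits where instabilities occur and how strong they are.

### 3.1 Assumptions

**Assumption 1 (Stable Problem).** The matrix $K$ is positive definite.

**Assumption 2 (Interaction).** There exist $a\ne b$ such that $K_aK_b+K_bK_a\ne0$.

**Assumption 3 (Convexity).** Every $K_i$ is positive semidefinite.

Theorem 1 and Corollary 1 do not need Assumption 3. When it holds, Assumption 1 costs no generality: the kernel of $K$ is then annihilated by every $K_i$, carries a free motion, and can be removed.

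### 3.2 Growth of the Solutions

**Theorem 1.** *Under Assumptions 1 and 2, let $h$ be independent and let $\mathcal I$ be a nonempty open interval with compact closure in $(0,\infty)$. There exist $c>0$, $t_0>0$ and a neighborhood $V$ of $h$ such that*

$$\int_{\mathcal I}\log\|\Phi_t(z;h',\phi)\|\,dz\ge c\,t$$

*for every $h'\in V$, every phase $\phi$ and every $t\ge t_0$.*

The proof is in Appendix A. Two features of the statement matter below.

**Uniformity in the steps.** Only the center $h$ must be independent, and no Diophantine condition is needed. The bound holds throughout $V$, and so for all commensurate steps in $V$.

**Uniformity in the phase.** The random phase is only a tool of the proof. The conclusion covers the synchronized start $\phi=0$ used in practice.

### 3.3 Density of the Unstable Steps

**Corollary 1.** *Under Assumptions 1 and 2, let $U\subset(0,\infty)^M$ be open and nonempty.*

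1. *The set $U$ contains an unstable $h$ with rational coordinates.*
2. *The unstable steps in $U$ have positive Lebesgue measure.*
3. *The steps for which all solutions of the AVI are bounded on $[0,\infty)$ form a meagre set.*

*Proof.* Take an independent $h\in U$. Choose $\mathcal I\ni1$, and then $V$ from Theorem 1, so small that $\sqrt z\,h'\in U$ for all $z\in\mathcal I$ and $h'\in V$. By (4), the reverse Fatou lemma applies, and (5) gives

$$\int_{\mathcal I}\sqrt z\,\lambda(\sqrt z\,h')\,dz\ge c\qquad(h'\in V). \tag{6}$$

Take $h'\in V$ rational, with window $\nu$. The set of $z\in\mathcal I$ for which $\Phi_\nu(z;h',0)$ has spectral radius above 1 is open, and it is nonempty by (6). It thus contains the square of a rational number, which proves the first claim.

By (6) and Fubini's theorem, there is $z\in\mathcal I$ such that $\lambda(\sqrt z\,h')>0$ on a subset of $V$ of positive measure. This proves the second claim.

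Suppose that $\|\Phi_t(1;h,0)\|>n$ for some $t\ge0$. By right continuity, we may assume that $t$ is not an update time. At such a time $\Phi_t$ is continuous in $h$, because simultaneous updates commute. Hence $\{h:\sup_{t\ge0}\|\Phi_t(1;h,0)\|\le n\}$ is closed. It has empty interior by the first claim, and the union over $n$ gives the third claim. ∎

### 3.4 Stability Guarantees

Fairness over a window guarantees stability when the window is short. The following is a form of the classical criterion of Lyapunov and Krein (see Yakubovich and Starzhinskii, 1975).

**Theorem 2.** *Under Assumptions 1 and 3, let $h$ be commensurate with window $\nu<2/\Omega$. Then all solutions of the AVI are bounded.*

*Proof.* Write $\Phi=\Phi_\nu(z;h,0)$ for $0<z\le1$. The quadratic form $u\mapsto(\Phi u)^\top Ju$ is invariant under $\Phi$. Its matrix $\frac12J(\Phi^{-1}-\Phi)$ is singular only if $\Phi$ has an eigenvalue $\pm1$.

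In the coordinates $(x,v)=(x,\sqrt z\,p)$, fairness over the window gives

$$\Phi=I+\nu\sqrt z\begin{pmatrix}0&I\\-K&0\end{pmatrix}+O(z).$$

The form is thus a positive multiple of $|v|^2+x^\top Kx+O(\sqrt z)(|x|^2+|v|^2)$, and is positive definite for small $z$. If $\pm1$ is never an eigenvalue, it stays positive definite up to $z=1$, which proves the theorem.

Consider then a real solution with $(x,p)(t+\nu)=\pm(x,p)(t)$. The periodicity of $x^\top p$ gives

$$\int_0^\nu|\dot x|^2=z\,\mathcal N(x),\qquad \mathcal N(x)=\sum_i\int_{(0,\nu]}x^\top K_ix\,d\omega_i.$$

For the minus sign, set $x_0=0$. For the plus sign, set $x_0=x(0)$ and note that the jumps of $p$ over a window sum to zero. In both cases $\mathcal N(x)\le\mathcal N(x-x_0)$, and

$$|K_i^{1/2}(x(t)-x_0)|^2\le\Big(\frac12\int_0^\nu|K_i^{1/2}\dot x|\Big)^2\le\frac\nu4\int_0^\nu\dot x^\top K_i\dot x.$$

Each $\omega_i$ has mass $\nu$ on the window, so $\mathcal N(x)\le\frac14\nu^2\Omega^2\int_0^\nu|\dot x|^2$. This forces $\dot x=0$. Then $0=\mathcal N(x)=\nu x^\top Kx$, and the solution is zero. ∎

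The constant 2 is optimal, since equal steps give the Verlet scheme. For long or infinite windows, identity (2) still bounds the growth.

**Theorem 3.** *Under Assumptions 1 and 3, let $\Omega\bar h\le2$. Every solution of the AVI satisfies*

$$|e(t)|\le8\exp(\Omega^3\bar h^2t)\,|e(0)|\quad(t\ge0),\qquad e=(K^{1/2}x,\,p).$$

*In particular, $\lambda(h)\le\Omega^3\bar h^2$.*

The proof is in Appendix B. The bound does not depend on the window, on $M$, on $d$, or on the conditioning of $K$.

## 4 Applications

### 4.1 The Two-Spring Oscillator

The model of Fong et al. (2008) is $d=1$, $M=2$ and $K_1,K_2>0$. Assumptions 1 to 3 hold. By Corollary 1, **the unstable pairs $(h_1,h_2)$ with rational ratio are dense in the whole quadrant $(0,\infty)^2$, for all stiffnesses.** This proves their conjecture.

For this model, we can also locate resonances and compute their strength.

**Theorem 4.** *Fix $K_1,K_2>0$ and coprime positive integers $k_1,k_2$. Let $h\to0$ in such a way that*

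$$\pi\Big(\frac{k_1}{h_1}-\frac{k_2}{h_2}\Big)=\Omega+\frac{K_1^2h_1^2+K_2^2h_2^2}{24\,\Omega}+O(\bar h^3). \tag{7}$$

*Then*

$$\lambda(h)=\frac{K_1K_2\,h_1h_2}{4\pi^2k_1k_2\,\Omega}+O(\bar h^3).$$

The proof is in Appendix C. For each small $h_1$, the intermediate value theorem gives a solution of (7) without error term, with $h_2\sim k_2h_1/k_1$. Every rational direction is therefore tangent at the origin to an open region of unstable steps, and the order $\bar h^2$ in Theorem 3 cannot be improved.

### 4.2 Elastic Structures

For convex potentials, such as the elements of a mesh in linear elasticity, we obtain a complete dichotomy.

**Corollary 2.** *Under Assumptions 1 and 3, the AVI has only bounded solutions on some nonempty open set of steps if and only if $K_aK_b=0$ for all $a\ne b$.*

*Proof.* We have $\operatorname{tr}(K_aK_b)=\|K_a^{1/2}K_b^{1/2}\|_F^2$. If $K_aK_b\ne0$, this trace is positive, so Assumption 2 holds and Corollary 1 applies. If all the products vanish, the ranges of the $K_i$ are orthogonal. The AVI is then a product of Verlet schemes, which are stable when $h_i^2\|K_i\|<4$. ∎

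**Example 1.** Consider a chain of masses $m_j$ joined by springs, each with its own step. In normalized coordinates, a spring of stiffness $c_a$ has $K_a=c_au_au_a^\top$. Two springs sharing the mass $m_j$ satisfy $|u_a^\top u_b|=1/m_j$. Any chain with two adjacent springs thus has a dense set of unstable steps.

## 5 Discussion

Weights proportional to the update times make an AVI fair to every potential in the long run. This fairness gives stability over short windows and limits the growth rate to $\Omega^3\bar h^2$ for small steps. It does not give stability on any open set of steps, unless the system decouples. For a coupled elastic structure, no condition of the form $h_i<h_i^{\max}$ can therefore guarantee bounded solutions.

We do not determine whether the stable steps have positive measure, or whether the unstable steps have dense interior. The constant $c$ of Theorem 1 is not explicit, and our results concern linear problems only.

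## Appendix A. Proof of Theorem 1

### A.1 Additional Notation

Let $D$ be the open disc with diameter $\mathcal I$, and let $D^\pm$ be its upper and lower open halves. We write $\epsilon=|\operatorname{Im}z|$. Steps range over a compact neighborhood of $h$. Constants $c,C>0$ are independent of these steps, of the phase, and of $z\in D$. Real and imaginary parts of matrices are taken entrywise, and $^*$ is the conjugate transpose.

### A.2 Basic Facts

**(F1) Fatou's theorem.** A holomorphic function on $D^+$ with positive imaginary part has finite vertical limits almost everywhere on $\mathcal I$. By polarization, so does a holomorphic symmetric matrix with definite imaginary part.

**(F2) Reflection.** Let a harmonic function on $D^+$ be bounded near each point of $\mathcal I$, with vertical limit 0 almost everywhere on $\mathcal I$. Then it extends to a harmonic function on $D$ that is odd in $\operatorname{Im}z$.

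**(F3) Inversion.** Let $N=H+\mathrm iG$, with $H,G$ real symmetric and $G$ definite. Then $\|N^{-1}\|\le\|G^{-1}\|$, and

$$\operatorname{Im}N^{-1}=-\bar N^{-1}GN^{-1}=-(G+HG^{-1}H)^{-1}.$$

### A.3 Useful Lemmas

The first lemma constructs the decaying solutions. It relies on the fairness identity (2).

**Lemma 1.** *For $z\in D^+\cup D^-$, scheme (3) has unique $d\times d$ matrix solutions $(X_\pm,P_\pm)$ that are square integrable on $\mathbb R_\pm$ and satisfy $X_\pm(0)=I$. Set $R_\pm(z,\phi)=P_\pm(0)$.*

1. *We have $\sum_{k\ge0}\sup_{\pm t\in[k,k+1]}(\|X_\pm\|^2+\|P_\pm\|^2)\le C\epsilon^{-2}$.*
2. *The matrices $R_\pm$ are symmetric and holomorphic in $z$, with $R_\pm(\bar z)=\overline{R_\pm(z)}$. On $D^+$, $\pm\operatorname{Im}R_\pm\succeq c\epsilon^3I$.*
3. *The matrices $X_\pm(t)$ are invertible, and $P_\pm(t)X_\pm(t)^{-1}=R_\pm(z,S^t\phi)$.*
4. *The matrices $R_\pm$ are jointly continuous in the steps and the phase at regular phases.*

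*Proof.* We treat $\mathbb R_+$, the other case being the same. On $H^1(\mathbb R_+;\mathbb C^d)$, define

$$\mathcal B(u,v)=\frac1z\int\dot v^*\dot u\,dt-\sum_i\int_{(0,\infty)}v^*K_iu\,d\omega_i.$$

This form is bounded, by the Sobolev inequality on unit intervals. For $u\in H^1_0$, identity (2) gives

$$\mathcal B(u,u)=\frac1z\|\dot u\|_2^2-\int u^*Ku\,dt+2\operatorname{Re}\int u^*\Sigma\dot u\,dt.$$

The imaginary part yields $\|\dot u\|_2^2\le C\epsilon^{-1}|\mathcal B(u,u)|$. Since $K\succ0$ and $\Sigma$ is bounded, the real part then yields $\|u\|^2_{H^1}\le C\epsilon^{-1}|\mathcal B(u,u)|$.

By the Lax–Milgram theorem, for each $\xi\in\mathbb C^d$ there is a unique $u\in H^1$ with $u(0)=\xi$ and $\mathcal B(u,\cdot)=0$ on $H_0^1$. It is holomorphic in $z$ and satisfies $\|u\|_{H^1}\le C|\xi|/\epsilon$. The variational equation says exactly that $(u,\dot u/z)$ solves (3) on $\mathbb R_+$. We extend this solution to $\mathbb R$ by (3). On a unit interval, the variation of $P_+$ is at most $C\sup\|X_+\|$, so the Sobolev inequality gives claim 1.

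The matrix $X_+^\top P_+-P_+^\top X_+$ is constant and tends to 0, so $R_+$ is symmetric. Holomorphy passes to $R_+$ because $P_+$ is constant just after time 0. The conjugation rule follows from uniqueness. The matrix $(X_+^*P_+-P_+^*X_+)/2\mathrm i$ is continuous in $t$, with derivative $-\operatorname{Im}z\,P_+^*P_+$. Hence

$$\operatorname{Im}R_+=\operatorname{Im}z\int_0^\infty P_+^*P_+\,dt.$$

Finally, $|\xi|^2\le2|z|\,\|X_+\xi\|_2\|P_+\xi\|_2$ gives $\|P_+\xi\|_2\ge c\epsilon|\xi|$. This proves claim 2.

If $X_+(t)\xi=0$, uniqueness for the phase $S^t\phi$ makes the solution $(X_+\xi,P_+\xi)$ vanish, so $\xi=0$. Uniqueness also gives the formula in claim 3.

For claim 4, let the steps and phases converge, with a regular limiting phase. Since simultaneous updates commute, $\Phi_t$ converges at every $t$ that is not a limiting update time. By claim 1 and Fatou's lemma, each limit point $R$ of the bounded sequence $R_+$ gives a square integrable solution with data $(I,R)$. Uniqueness identifies $R$. ∎

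The next lemma is a classical normal family argument.

**Lemma 2.** *Let $f_n$ be holomorphic on $D$, with $|f_n(z)|\le C\epsilon^{-2}$. If $f_n$ converges pointwise on $D^+\cup D^-$, then the limit extends holomorphically to $D$.*

*Proof.* Let $z_0$ be the center of $D$. On a circle $|z-z_0|=r$ inside $D$, we have $|(z-z_0)^2-r^2|=2r\epsilon$. Thus $((z-z_0)^2-r^2)^2f_n$ is bounded by $4r^2C$ on the circle, and hence inside it. The $f_n$ are therefore locally uniformly bounded, and Montel's theorem concludes. ∎

Lemmas 3 and 4 adapt to scheme (3) the arguments of Johnson and Moser (1982), Kotani (1984), and Kotani and Simon (1988). For the steps $h$ and $z=E+\mathrm i\epsilon\in D^+$, define

$$\ell(z,\phi)=\tfrac12\operatorname{Re}\operatorname{tr}\big[z(R_--R_+)\big],\qquad L(z)=\mathbb E\,\ell(z,\phi).$$

The function $L$ is harmonic on $D^+$. We also set $G_\pm=\mp\operatorname{Im}(R_\pm^{-1})\succ0$, and write $R_-^{-1}-R_+^{-1}=H+\mathrm iG$, so that $G=G_++G_-$.

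**Lemma 3.** *On $D^+$, we have*

$$L=\frac\epsilon4\,\mathbb E\operatorname{tr}(G_+^{-1}+G_-^{-1}),\qquad \partial_\epsilon L=\mathbb E\operatorname{tr}(G+HG^{-1}H)^{-1}.$$

*Proof.* Along $t\mapsto S^t\phi$, both $R_\pm$ satisfy $\dot R=-zR^2$ between updates. At an update, both jump by the same real matrix, which does not depend on $z$. Hence $Y_\pm=\operatorname{Im}R_\pm$, $\partial_zR_\pm$ and $\Delta=R_+-R_-$ are continuous in $t$. For fixed $z$, these matrices and the inverses of $Y_\pm$ and $\Delta$ are bounded uniformly in $\phi$, by Lemma 1, (F3) and Cauchy's estimate. By stationarity, the time derivatives in (8) and (9) below thus have zero expectation.

The Riccati equation gives $\dot Y=-zYR-\bar z\bar RY-\epsilon\bar RR$. By (F3), $\operatorname{tr}(Y_\pm^{-1}\bar R_\pm R_\pm)=\pm\operatorname{tr}G_\pm^{-1}$. Therefore

$$\frac d{dt}\log|\det Y_\pm|=-2\operatorname{Re}\operatorname{tr}(zR_\pm)\mp\epsilon\operatorname{tr}G_\pm^{-1}. \tag{8}$$

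Taking expectations proves the first identity.

Next, we have

$$\frac d{dt}\Delta^{-1}=z(\Delta^{-1}R_++R_-\Delta^{-1}),\qquad \frac d{dt}\partial_zR_+=-R_+^2-z\big(R_+\,\partial_zR_++(\partial_zR_+)R_+\big).$$

Using $R_+=\Delta+R_-$ and $R_+\Delta^{-1}R_-=(H+\mathrm iG)^{-1}$, we obtain

$$\frac d{dt}\operatorname{tr}(\Delta^{-1}\partial_zR_+)=-z\operatorname{tr}\partial_zR_+-\operatorname{tr}(\Delta^{-1}R_+^2)=-\partial_z\operatorname{tr}(zR_+)-\operatorname{tr}(H+\mathrm iG)^{-1}. \tag{9}$$

Exchanging the roles of $R_+$ and $R_-$ changes the sign of the last term. Hence

$$\partial_z\,\mathbb E\operatorname{tr}(zR_\pm)=\mp\,\mathbb E\operatorname{tr}(H+\mathrm iG)^{-1}.$$

The Cauchy–Riemann equations give $\partial_\epsilon L=-\operatorname{Im}\mathbb E\operatorname{tr}(H+\mathrm iG)^{-1}$, and (F3) concludes. ∎

**Lemma 4.** *Let $h$ be independent. Suppose that there are steps $h^n\to h$, phases $\phi^n$ and times $t_n\to\infty$ such that*

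$$\int_{\mathcal I}u_n\,dz\to0,\qquad u_n(z)=\frac1{t_n}\log\|\Phi_{t_n}(z;h^n,\phi^n)\|.$$

*Then, for the steps $h$ and every regular phase $\phi$, the function $F_\phi$ equal to $R_-(\cdot,\phi)$ on $D^+$ and to $R_+(\cdot,\phi)$ on $D^-$ extends holomorphically to $D$.*

*Proof.* **From long windows to expectations.** Fix $z\in D^+$. For any steps and phase, Lemma 1 gives $\|X_-(t)\|\le C_z\|\Phi_t\|$ and $\|X_+(t)^{-1}\|\le C_z\|\Phi_t^{-1}\|$. By Liouville's formula,

$$\int_0^t\ell(z,S^s\phi)\,ds=\frac12\log\frac{|\det X_-(t)|}{|\det X_+(t)|}\le d\log\|\Phi_t\|+d\log C_z. \tag{10}$$

Let $\pi_n$ be the law of $S^s\phi^n$, for the steps $h^n$ and $s$ uniform in $[0,t_n]$. Its Fourier coefficient at $k\in\mathbb Z^M\setminus\{0\}$ has modulus at most $(\pi t_n|\sum_ik_i/h_i^n|)^{-1}$. This tends to 0 because $h$ is independent. So $\pi_n$ converges weakly to the uniform law.

The function $\ell$ is bounded, and is jointly continuous in the steps and the phase at regular phases, which have full measure. Dividing (10) by $t_n$ and passing to the limit thus gives $L(z)\le d\liminf_nu_n(z)$.

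**Vanishing of $L$ on $\mathcal I$.** The $u_n$ are continuous, subharmonic, nonnegative and uniformly bounded on $\overline D$ by (4). Let $\varpi(z)$ be the harmonic measure of the circular arc of $\partial D^+$. On $\mathcal I$, the density of harmonic measure is at most the Poisson kernel of the half-plane. Hence

$$u_n(z)\le\frac1{\pi\epsilon}\int_{\mathcal I}u_n+C\varpi(z).$$

It follows that $0\le L\le dC\varpi$. By (F2), $L$ extends to an odd harmonic function on $D$. For each $E\in\mathcal I$, the quantities $L/\epsilon$ and $\partial_\epsilon L$ therefore have the same finite limit as $\epsilon\to0$.

**Boundary values.** By Lemma 3, $L/\epsilon-\partial_\epsilon L=\mathbb E\,\Xi$, where

$$\Xi=\operatorname{tr}\Big[\tfrac14(G_+^{-1}+G_-^{-1})-G^{-1}\Big]+\operatorname{tr}\Big[G^{-1}-(G+HG^{-1}H)^{-1}\Big].$$

The first term is nonnegative and vanishes only if $G_+=G_-$, by strict convexity of $A\mapsto\operatorname{tr}A^{-1}$. The second is nonnegative and vanishes only if $H=0$.

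Let $\epsilon\to0$ along a sequence. By (F1), Fatou's lemma and Fubini's theorem, the following hold for almost every $(E,\phi)$:

- the matrices $R_\pm^{-1}$ have finite vertical limits;
- $\liminf\operatorname{tr}(G_+^{-1}+G_-^{-1})<\infty$;
- $\liminf\Xi=0$.

The limits thus satisfy $G_+=G_-\succ0$ and $H=0$. After inversion, this reads

$$R_-(E+\mathrm i0)=\overline{R_+(E+\mathrm i0)},\qquad \operatorname{Im}R_+(E+\mathrm i0)\succ0. \tag{11}$$

**Continuation.** Fix a phase for which (11) holds for almost every $E$, and a real vector $\xi\ne0$. On $D^+$, set $f=\xi^\top(R_+-R_-)\xi$ and $g=\xi^\top(R_++R_-)\xi$.

The bounded harmonic function $\arg f-\pi/2$ has limit 0 almost everywhere on $\mathcal I$. By (F2), $\log f$ and thus $f$ extend holomorphically to $D$. Then $|\operatorname{Im}g|\le\operatorname{Im}f$ is bounded near each point of $\mathcal I$, and $\operatorname{Im}g$ has limit 0 almost everywhere. So $g$ extends too.

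By polarization, the restrictions of $R_\pm$ to $D^+$ extend to $D$, and the equality in (11) holds on all of $\mathcal I$. Since $R_+(\bar z)=\overline{R_+(z)}$, the function $F_\phi$ extends continuously across $\mathcal I$, and hence holomorphically.

This covers almost every phase. Any regular phase is a limit of such phases, so claims 1 and 4 of Lemma 1, together with Lemma 2, complete the proof. ∎

The last lemma shows that a tie between two updates is seen from one side only.

**Lemma 5.** *Let $\phi$ be regular. Suppose that $\mathcal T_b$ meets $\bigcup_{i\ne b}\mathcal T_i$ at a single time $t_*>0$, at which only $a$ and $b$ are updated. Let $\phi^\delta$ be the phase obtained by shifting $\mathcal T_b$ by $\delta$, and set $R_\pm^\delta=R_\pm(z,\phi^\delta)$. There is $\delta_0>0$ such that*

$$\|R_\pm^\delta-R_\pm^0\|\le C|\delta|\epsilon^{-2}\qquad(|\delta|\le\delta_0,\ z\in D^+\cup D^-).$$

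*Moreover, for each such $z$, as $\delta\downarrow0$,*

$$\frac{R_-^\delta+R_-^{-\delta}-2R_-^0}\delta\to0,$$

$$\frac{R_+^\delta+R_+^{-\delta}-2R_+^0}\delta\to-z\,h_ah_b\,X_+(t_*)^\top(K_aK_b+K_bK_a)X_+(t_*).$$

*Proof.* Take $\delta_0<\min(1,\operatorname{dist}(0,\mathcal T_b))$ and set $B=h_bK_b$. Fix a sign, and let $(X,P)$ and $(X^\delta,P^\delta)$ be the corresponding solutions for $\phi$ and $\phi^\delta$.

The Wronskian $X^\top P^\delta-P^\top X^\delta$ equals $R_\pm^\delta-R_\pm^0$ at time 0 and tends to 0 at $\pm\infty$. It is constant between updates, and the updates common to both schedules do not change it. It jumps by $X^\top BX^\delta$ on $\mathcal T_b$, and by $-X^\top BX^\delta$ on $\mathcal T_b+\delta$. Summing the jumps gives

$$R_\pm^\delta-R_\pm^0=\pm z\sum_{t\in\mathcal T_b\cap\mathbb R_\pm}\int_t^{t+\delta}\big(P^\top BX^\delta+X^\top BP^\delta\big)\,ds. \tag{12}$$

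The Cauchy–Schwarz inequality and claim 1 of Lemma 1 give the stated bound. They also show that, for fixed $z$, the tails of the series divided by $|\delta|$ are small uniformly in $\delta$. Indeed, the factors $(X,P)$ are square summable and do not depend on $\delta$. We may thus compute the one-sided derivatives of (12) at $\delta=0$ term by term.

Fix $t\in\mathcal T_b$. Set $A=h_aK_a$ if $t=t_*$, and $A=0$ otherwise. Write $X_0=X(t)$, $P_0=P(t^-)$ and $Z=P_0^\top BX_0+X_0^\top BP_0$. As $\delta\to0$, the shifted solution converges at a fixed time slightly before $t$, because its initial data and its propagator converge.

For $\delta>0$, on $(t,t+\delta)$ we have $P=P_0-(A+B)X_0$ and $P^\delta=P_0-AX_0+o(1)$. The integral divided by $\delta$ tends to

$$Z-X_0^\top(AB+B^2+BA)X_0.$$

For $\delta<0$, on $(t+\delta,t)$ we have $P=P_0$ and $P^\delta=P_0-BX_0+o(1)$. The integral divided by $\delta$ tends to

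$$Z-X_0^\top B^2X_0.$$

The two limits differ by $-X_0^\top(AB+BA)X_0$, which is zero unless $t=t_*$. The second differences in the statement converge to the right derivative minus the left derivative. Since $t_*>0$, both limits follow. ∎

### A.4 Proof of Theorem 1

Suppose that the theorem fails. Then there are sequences as in Lemma 4, so $F_\phi$ extends holomorphically to $D$ for every regular phase.

Take $a,b$ from Assumption 2 and $0<t_*<\min(h_a,h_b)$. Set $\phi_a=t_*/h_a$ and $\phi_b=t_*/h_b$. Since $h_a/h_b$ is irrational, $\mathcal T_a\cap\mathcal T_b=\{t_*\}$. For every other $i$, choose $\phi_i$ outside the countable set of values for which $\mathcal T_i$ meets $\mathcal T_b\cup\{0\}$. Lemma 5 applies to this phase.

For small $\delta>0$, the functions

$$f_\delta=\frac{F_{\phi^\delta}+F_{\phi^{-\delta}}-2F_\phi}\delta$$

are holomorphic on $D$ and bounded by $C\epsilon^{-2}$. By Lemma 5, they converge to 0 on $D^+$ as $\delta\downarrow0$. On $D^-$, they converge to a matrix that is nonzero, by Assumption 2 and the invertibility of $X_+(t_*)$. By Lemma 2, the limit extends holomorphically to $D$. This contradicts the identity theorem. ∎

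## Appendix B. Proof of Theorem 3

We make two changes of variables, as in the method of averaging. Set

$$\Gamma=\sum_i\Big(\frac{h_i^2}{24}-\frac{\sigma_i^2}2\Big)K_i.$$

The function $\Gamma$ is continuous, with $\dot\Gamma=\Sigma$ between updates. By Assumption 3,

$$\|K^{-1/2}\Sigma K^{-1/2}\|\le\bar h/2,\qquad\|K^{-1/2}\Gamma K^{-1/2}\|\le\bar h^2/12. \tag{13}$$

By (2), the vector $u=(K^{1/2}x,\ p+\Sigma x)$ is continuous. It satisfies $\dot u=(A_0+A_1+A_2)u$, with

$$A_0=\begin{pmatrix}0&K^{1/2}\\-K^{1/2}&0\end{pmatrix},\quad A_1=\begin{pmatrix}-K^{1/2}\Sigma K^{-1/2}&0\\0&\Sigma\end{pmatrix},\quad A_2=\begin{pmatrix}0&0\\-\Sigma^2K^{-1/2}&0\end{pmatrix}.$$

Let $Q$ be the matrix $A_1$ with $\Gamma$ in place of $\Sigma$, so that $\dot Q=A_1$. Then $y=(I-Q)u$ satisfies

$$\dot y=A_0y+\big(A_0Q-QA_0+A_2-Q(A_1+A_2)\big)u. \tag{14}$$

By (13) and $\Omega\bar h\le2$, we have

$$\|Q\|\le\frac{\Omega^2\bar h^2}{12}\le\frac13,\qquad\|A_1\|\le\frac{\Omega^2\bar h}2\le\Omega,\qquad\|A_2\|\le\frac{\Omega^3\bar h^2}4\le\Omega.$$

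The matrix multiplying $u$ in (14) thus has norm at most $(\frac16+\frac14+\frac16)\Omega^3\bar h^2$. Moreover, $\frac23|u|\le|y|\le\frac43|u|$. Since $A_0$ is skew-symmetric, Gronwall's inequality gives

$$|y(t)|\le\exp\big(\tfrac78\Omega^3\bar h^2t\big)|y(0)|.$$

Finally, $\|\Sigma K^{-1/2}\|\le1$ gives $\frac12|e|\le|u|\le2|e|$. The conversion factors multiply to $2\cdot\frac32\cdot\frac43\cdot2=8$. ∎

## Appendix C. Proof of Theorem 4

Let $\Omega'$ be the left side of (7), and set $\kappa=K_1K_2h_1h_2/(4\pi^2k_1k_2\Omega)$. For $d=1$, equation (14) reads, up to terms $O(\bar h^3)|y|$,

$$\dot y_1=\Omega y_2+2\Omega\Gamma y_2,\qquad\dot y_2=-\Omega y_1+2\Omega\Gamma y_1-\Omega^{-1}\Sigma^2y_1.$$

In the variable $\eta=e^{\mathrm i\Omega't}(y_1+\mathrm iy_2)$, this becomes

$$\dot\eta=\mathrm i\Big(\Omega'-\Omega-\frac{\Sigma^2}{2\Omega}\Big)\eta+\mathrm i\Big(2\Omega\Gamma-\frac{\Sigma^2}{2\Omega}\Big)e^{2\mathrm i\Omega't}\,\bar\eta+O(\bar h^3)|\eta|. \tag{15}$$

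Both coefficients are $O(\bar h^2)$.

**Averages over a short window.** We have $\sigma_i(t)=h_i\psi(t/h_i)$, where $\psi(s)=\frac12-(s-\lfloor s\rfloor)$ has Fourier coefficients $1/(2\pi\mathrm ij)$ for $j\ne0$, and mean zero. On a window $[t_0,t_0+k_2h_1]$,

$$\frac t{h_2}=\frac{k_1t}{k_2h_1}-\frac{\Omega't_0}{\pi k_2}+O(\bar h).$$

Dropping the last term changes $\psi(t/h_2)$ by $O(\bar h)$ in mean absolute value, because $\psi$ is bounded and Lipschitz between its jumps. Both sawtooth functions then complete a whole number of periods in the window.

We apply Parseval's identity and use that $k_1,k_2$ are coprime. Up to $O(\bar h^3)$, the mean of $\Gamma$ on the window is 0, and the mean of $\Sigma^2$ is

$$\frac{K_1^2h_1^2+K_2^2h_2^2}{12}+2\Omega\kappa\sum_{j\ne0}\frac{e^{2\mathrm ij\Omega't_0}}{j^2}.$$

The series is a continuous, periodic, piecewise quadratic function of $t_0$, and is thus Lipschitz.

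**Averages over a half-period.** Let $\Theta=\pi/\Omega'$, and sum over the short windows in $[n\Theta,(n+1)\Theta]$. The Riemann sum error and the incomplete last window contribute $O(\bar h^3)$. By (7), the first coefficient in (15) has mean $O(\bar h^3)$. The second has mean $-\mathrm i\kappa+O(\bar h^3)$. Hence $\eta_n=\eta(n\Theta)$ satisfies, uniformly in $n$,

$$\eta_{n+1}=\eta_n-\mathrm i\kappa\Theta\,\bar\eta_n+O(\bar h^3)|\eta_n|.$$

**Growth rate.** The map $\eta\mapsto-\mathrm i\bar\eta$ is an orthogonal reflection of the plane. In its eigenbasis, with coordinates $(\alpha,\beta)$, each step has matrix $\operatorname{diag}(1+\kappa\Theta,1-\kappa\Theta)+O(\bar h^3)$. Its norm is at most $1+\kappa\Theta+O(\bar h^3)$.

Since $\kappa$ is of exact order $\bar h^2$, for small $h$ each step preserves the cone $|\beta|\le|\alpha|$. On this cone it multiplies $|\alpha|$ by at least $1+\kappa\Theta-O(\bar h^3)$. The changes of variables are bounded with bounded inverses, so $\lambda(h)=\kappa+O(\bar h^3)$. ∎

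## References

Avila, A. and Jitomirskaya, S. (2009). The Ten Martini Problem. *Annals of Mathematics*, 170.

Biesiadecki, J. J. and Skeel, R. D. (1993). Dangers of multiple time step methods. *Journal of Computational Physics*, 109.

Damanik, D. and Killip, R. (2005). Ergodic potentials with a discontinuous sampling function are non-deterministic. *Mathematical Research Letters*, 12.

Focardi, M. and Mariano, P. M. (2008). Convergence of asynchronous variational integrators in linear elastodynamics. *International Journal for Numerical Methods in Engineering*, 75.

Fong, W., Darve, E., and Lew, A. (2008). Stability of asynchronous variational integrators. *Journal of Computational Physics*, 227.

Fraboni, Y., Vidal, R., Kameni, L., and Lorenzi, M. (2022). A general theory for federated optimization with asynchronous and heterogeneous clients updates. arXiv:2206.10189.

Johnson, R. and Moser, J. (1982). The rotation number for almost periodic potentials. *Communications in Mathematical Physics*, 84.

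Kotani, S. (1984). Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schrödinger operators. In *Stochastic Analysis (Katata/Kyoto, 1982)*. North-Holland.

Kotani, S. and Simon, B. (1988). Stochastic Schrödinger operators and Jacobi matrices on the strip. *Communications in Mathematical Physics*, 119.

Lew, A., Marsden, J. E., Ortiz, M., and West, M. (2003). Asynchronous variational integrators. *Archive for Rational Mechanics and Analysis*, 167.

Lew, A., Marsden, J. E., Ortiz, M., and West, M. (2004). Variational time integrators. *International Journal for Numerical Methods in Engineering*, 60.

Prateek, P., Capobianco, G., Partmann, K., Weinberg, K., Ortiz, M., and Leyendecker, S. (2026). A variational framework for bond-based peridynamics with spatially varying horizons and its asynchronous time integration. arXiv:2608.23121.

Skeel, R. D. (1993). Variable step size destabilizes the Störmer/leapfrog/Verlet method. *BIT*, 33.

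Tuckerman, M., Berne, B. J., and Martyna, G. J. (1992). Reversible multiple time scale molecular dynamics. *Journal of Chemical Physics*, 97.

Vouga, E., Harmon, D., Tamstorf, R., and Grinspun, E. (2011). Asynchronous variational contact mechanics. *Computer Methods in Applied Mechanics and Engineering*, 200.

Yakubovich, V. A. and Starzhinskii, V. M. (1975). *Linear Differential Equations with Periodic Coefficients*. Wiley.
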